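# The Exact Approximability of Regret Ratio Minimization in Multi-Objective Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization (RRM) asks for $k$ solutions that approximate every nonnegative combination of $d$ submodular objectives. Known guarantees relative to the best $k$ solutions pay the single-objective factor twice: once to find solutions, and once more because the optima that define regret are unknown. We ask whether the second payment is necessary. For monotone objectives under a cardinality constraint and any fixed $d$, we prove that the best polynomial-time factor for $k=1$ is exactly
$$(1-1/e)^2+(1-e^{-1/d})/e,$$
unless NP = RP. For $k=2$ and $d\ge5$, and for all larger $k$ up to a bound exponential in $d$, it is exactly $(1-1/e)^2$. The hardness results hold for weighted coverage instances on which zero regret is attainable. In particular, the first holds even if one set maximizes all objectives at once. The matching algorithm for $k=1$ mixes $d$ fractional solutions, and its analysis adds them in a different order for each objective.

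## Introduction

Many selection problems in machine learning involve several submodular objectives, such as the coverage of different groups in a population. When the relative importance of the objectives $f_1,\dots,f_d$ is unknown, one can offer a short list $\mathcal S$ of solutions. The quality $h(\mathcal S)$ of the list is the fraction of the optimum that its best member retains under the least favorable weighting. The maximum regret ratio is $mrr(\mathcal S)=1-h(\mathcal S)$, and *Regret Ratio Minimization* (RRM) asks for the best list of size $k$ (Soma and Yoshida 2017; Feng and Qian 2021).

Wang, Zheng, and Meng (2023) proposed comparing an algorithm with the best list for the given instance. For their HS-RRM algorithm, run with an $\alpha$-approximate single-objective oracle, they state the bound
$$mrr(\mathcal S)\le 1-\alpha^2+\alpha^2\,mrr_k^*+O(\lambda),$$
where $mrr^*_k$ is the optimum and $\lambda$ is an accuracy parameter. With $h^*_k=1-mrr^*_k$, this reads $h(\mathcal S)\ge\alpha^2h_k^*-O(\lambda)$.

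From now on, let $\alpha=1-1/e$, the optimal factor for one monotone objective under a cardinality constraint (Nemhauser, Wolsey, and Fisher 1978; Feige 1998). There is a wide gap between $\alpha^2\approx0.400$ and $\alpha\approx0.632$. *Is the square necessary?*

One might expect it to be avoidable. For fixed $d$, any feasible vector of target values can be reached within a factor $\alpha-\epsilon$ in all coordinates at once (Chekuri, Vondrák, and Zenklusen 2009). In RRM, however, the right targets depend on optimal values that are themselves hard to compute. We show that this is a separate source of hardness and determine its cost.

### Our Results

Let $\gamma(d,k)$ be the best factor of $h_k^*$ attainable in polynomial time (Definition 2). Put
$$\rho_d=\alpha^2+\frac{1-e^{-1/d}}{e},\qquad K_d=\max\Big\{\frac{d-1}{2},\ e^{\lfloor d/8\rfloor/5}\Big\}.$$
Assuming NP $\ne$ RP, we prove the following.

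| List size | Best factor $\gamma(d,k)$ | Hard even when |
|---|---|---|
| $k=1$ | exactly $\rho_d$ | one solution has zero regret |
| $2\le k\le K_d$ | exactly $\alpha^2$ | two solutions have zero regret |
| $k\ge7^d$ | at least $2\alpha/3>\alpha^2$ | |

For example, $\rho_1=\alpha$, $\rho_2\approx0.544$, and $\rho_3\approx0.504$. Thus the square can always be beaten for $k=1$. Against a benchmark of two solutions, beating it takes $2^{\Theta(d)}$ solutions. We also show that $2^{o(d)}$ solutions cannot guarantee more than $\alpha^2+o(1)$, even when the objectives have a common maximizer.

The bound $\alpha^2$ itself needs a different algorithm, because the guarantee stated for HS-RRM fails for some oracles. Suppose that $k=1$ and that we must select one of three items with values $(1,0)$, $(0,1)$, and $(0.6,0.6)$. The third is optimal for equal weights and gives $h_1^*=0.6$. An oracle that always returns the better of the first two is $5/6$-approximate. HS-RRM outputs only oracle answers, so it obtains $h=0$. Theorem 2 recovers the factor $\alpha^2$ for monotone objectives over any matroid.

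### Additional Related Work

For $k=1$, RRM is the robust ratio objective of He and Kempe (2016). They replace the unknown optima by greedy values, at the cost of a factor $\alpha$, and give a bicriteria algorithm that exceeds the budget. Combining their normalization with the algorithm of Chekuri, Vondrák, and Zenklusen (2009) gives $\alpha^2-\epsilon$ within the budget. For fixed $d$, we know of no better earlier guarantee and no earlier hardness below $\alpha$.

Work on max-min submodular maximization treats the scale of each objective as given (Krause et al. 2008; Udwani 2018; Spaeh and Miyauchi 2025), so the second loss does not arise there. Nor does it arise for explicitly listed points (Nanongkai et al. 2010). The absolute bound $mrr\le1-\alpha+O((k-d)^{-2/(d-1)})$ of Wang, Zheng, and Meng (2023) concerns the complementary regime in which $d$ is fixed and $k$ grows.

## Preliminaries

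Let $V$ be a set of $n$ items, and let $f_1,\dots,f_d:2^V\to\mathbb R_+$ be monotone submodular functions given by value oracles. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$. Unless stated otherwise, the feasible sets are $\mathcal I=\{X\subseteq V:|X|\le r\}$ with $1\le r\le n$.

For a nonzero $w\in\mathbb R_+^d$, let $f_w=\sum_jw_jf_j$ and $\mathrm{OPT}(w)=\max_{X\in\mathcal I}f_w(X)$. We assume that each $o_j=\max_{X\in\mathcal I}f_j(X)$ is positive.

**Definition 1** (Regret Ratio Minimization). *Find $\mathcal S\subseteq\mathcal I$ with $|\mathcal S|\le k$ that maximizes*
$$h(\mathcal S)=\min_{w}\frac{\max_{X\in\mathcal S}f_w(X)}{\mathrm{OPT}(w)}.$$
*The maximum is denoted by $h_k^*$.*

Rescaling an objective does not change $h$. Since $\mathrm{OPT}(w)\le\sum_jw_jo_j$, a single solution has $h(\{X\})=\min_jf_j(X)/o_j$.

**Definition 2** (Best factor). *Fix $d$ and $k$. A factor $\gamma$ is attainable if, for every fixed $\epsilon>0$, some randomized polynomial-time algorithm returns at most $k$ feasible sets with $h(\mathcal S)\ge\gamma h_k^*-\epsilon$ with probability at least $1-\epsilon$. The supremum of the attainable factors is $\gamma(d,k)$.*

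We use three published results. The first two are from Chekuri, Vondrák, and Zenklusen (2009, Theorem 1.3 and Section 7).

**Fact 1.** *Let $f$ be nonnegative, monotone, and submodular, with all marginal values at most $\tau$. Let $R$ contain items independently, and let $M=\mathbb Ef(R)$. Then $\Pr[f(R)\le(1-\delta)M]\le e^{-M\delta^2/(2\tau)}$ for all $\delta>0$.*

**Fact 2.** *Fix $d$ and $\eta>0$, and let $\mathcal I$ be a matroid. If some $X\in\mathcal I$ meets given targets $f_j(X)\ge z_j$ for all $j$, then a randomized polynomial-time algorithm finds, with high probability, a set $X'\in\mathcal I$ with $f_j(X')\ge(\alpha-\eta)z_j$ for all $j$.*

The third is the theorem of Feige (1998), as extended by Ezra, Feldman, and Schlesinger (2024, Proposition 3.2). Here items are subsets of a universe, and $g(S)$ is the fraction of the universe covered by $S$.

**Fact 3.** *Fix $0<\eta<1/e$. A Boolean formula can be mapped in polynomial time to an integer $r$ and a coverage function $g$, with $g(\{v\})=1/r$ for every item $v$, such that:*

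- *if the formula is satisfiable, some $r$ items have $g=1$;*
- *otherwise, $g(S)\le1-e^{-|S|/r}+\eta$ for all $S$.*

The cited statement covers $|S|\le Cr$ for any constant $C>1$. Taking $C=\ln(1/\eta)$ gives Fact 3, since the bound is trivial for larger sets. Averaging $c$ disjoint copies of $g$ replaces $r$ by $cr$ and preserves both cases, the second by concavity. Hence any constant number of these instances can be given the same $r$.

## The MIX-RRM Algorithm

This section presents MIX-RRM, which attains $\rho_d$ for $k=1$. After analyzing it, we establish the factor $\alpha^2$ for all $k$.

### Algorithm Description

We first run the greedy algorithm on each $f_j$ and rescale $f_j$ so that the greedy value is $\alpha$. Then $o_j\in[\alpha,1]$, and all marginal values are at most 1.

Let $O$ be an optimal solution for $k=1$, and put $b_i^*=h_1^*o_i$. Set $\theta_{ii}=1$ and $\theta_{ij}=\alpha$ for $i\ne j$. Since $f_j(O)\ge h_1^*o_j$ and $o_j\ge\alpha o_i$,
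$$f_j(O)\ge\theta_{ij}\,b_i^*\qquad\text{for all }i,j\in[d].\tag{1}$$
For each $i$, these $d$ inequalities involve only one unknown number, $b_i^*$. MIX-RRM keeps an optimistic estimate $b_i$ of this number and a fractional stand-in $y_i$ for $O$ in
$$P=\Big\{y\in[0,1]^V:\sum_vy(v)\le r\Big\}.$$

To check the pair $(b_i,y_i)$, define
$$L_j(S,y)=f_j(S)+\sum_{v\in V}y(v)f_j(v\mid S).$$
Monotonicity and submodularity give $L_j(S,\mathbf 1_O)\ge f_j(O)$ for every $S$. For an accuracy parameter $\eta$, we call $(i,j,S)$ a *violation* if
$$L_j(S,y_i)<\theta_{ij}b_i-\eta.$$
A violation triggers a step of the relaxation method for linear inequalities (Agmon 1954). After too many steps, $b_i$ is lowered.

The candidate solution is the mixture $x=\sum_i\mu_iy_i\in P$, where the probability vector $\mu$ is computed from $b$ by Lemma 1 below. For $z\in\mathbb R^V_+$, let $R(z)$ contain each item $v$ independently with probability $1-e^{-z(v)}$.

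Each objective $j$ has its own path $x_j(t)$, $t\in[0,1]$, from $0$ to $x$, along which $y_j$ is added last. The velocity is $\sum_{i\ne j}\mu_iy_i/(1-\mu_j)$ for $t<1-\mu_j$, and $y_j$ afterwards. A *test for $j$* is a random triple $(i,j,S)$ drawn as follows.

1. Draw $t\in[0,1]$ with density $e^{t-1}/\alpha$.
2. If $t\ge1-\mu_j$, set $i=j$. Otherwise, choose $i\ne j$ with probability $\mu_i/(1-\mu_j)$.
3. Draw $S=R(x_j(t))$, independently of $i$ given $t$.

The weight $e^{t-1}$ comes from the analyses of continuous greedy and non-oblivious local search (Călinescu et al. 2011; Filmus and Ward 2014). Taking items of large marginal value before rounding follows Udwani (2018).

> **Algorithm 1: MIX-RRM**
>
> **Input:** Functions $f_1,\dots,f_d$; budget $r$.
>
> **Parameter:** $\epsilon\in(0,1)$. Set $\eta=1/\lceil10/\epsilon\rceil$, $\tau=\eta^2/(2\ln 4d)$, and $r_0=d/(\tau\eta)$.
>
> **Output:** A set $X\in\mathcal I$.
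>
> 1. If $r<r_0$, enumerate $\mathcal I$ and return an optimal solution.
> 2. Rescale the objectives as above.
> 3. Set $X_0\leftarrow\emptyset$. While $f_j(v\mid X_0)>\tau$ for some $j$ and $v$, add $v$ to $X_0$.
> 4. Set $b_i\leftarrow1$, $y_i\leftarrow0$, and $c_i\leftarrow0$ for all $i$.
> 5. Compute $\mu$ by Lemma 1. Set $x\leftarrow\sum_i\mu_iy_i$ and draw $X\leftarrow X_0\cup R((1-2\eta)x)$.
> 6. If $|X|\le r$ and $f_j(X)\ge\rho_db_j-5\eta$ for all $j$, return $X$.
> 7. Draw one test for each $j$. If there is a violation, choose one, say $(i,j,S)$, and *update*:
>    - Let $a(v)=f_j(v\mid S)$. Replace $y_i$ by the Euclidean projection of $y_i+\frac\eta na$ onto $P$.
>    - Increase $c_i$ by 1. If $c_i>n^2/\eta^2$, set $b_i\leftarrow b_i-\eta$ and $c_i\leftarrow0$.
> 8. Go to Line 5.

### Theoretical Analysis

We begin with the choice of $\mu$, which is where the constant $\rho_d$ arises. Let $\omega(u)=(e^{-u}-e^{-1})/(1-u)$, with $\omega(1)=1/e$.

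**Lemma 1.** *Given $b_1,\dots,b_d>0$, one can efficiently compute a probability vector $\mu$ such that, for every $j$,*
$$(1-e^{-\mu_j})\,b_j+\alpha\,\omega(\mu_j)\sum_{i\ne j}\mu_ib_i\ \ge\ \rho_d\,b_j.\tag{2}$$

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. With $\bar b=\sum_i\mu_ib_i$, inequality (2) is equivalent to $\bar b\ge b_jQ(\mu_j)$, where
$$Q(u)=u+\frac{\rho_d-1+e^{-u}}{\alpha\,\omega(u)}.$$
Put $c=e^{-1/d}-e^{-1}>0$ and $B(z)=z/(e^z-1)$, with $B(0)=1$. Using $\alpha-\rho_d=c/e$ and $1/\omega(u)=eB(1-u)$, we get
$$Q(u)=u+\frac{1-u}{\alpha}-\frac c\alpha B(1-u).$$

The function $B$ is decreasing, since $1/B(z)=\int_0^1e^{zs}\,ds$. It is convex, since $B(z)=\frac z2\coth\frac z2-\frac z2$ and $(s\coth s)''=2(s\coth s-1)/\sinh^2s\ge0$. Hence $Q$ is concave and $\kappa=-Q'(1/d)\ge1/\alpha-1>0$. Also, $B(1-1/d)=(1-1/d)/(ec)$ gives $Q(1/d)=1$. The tangent line at $1/d$ therefore yields
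$$Q(u)\le1-\kappa(u-1/d)\qquad\text{for }u\in[0,1].$$

Now define
$$\mu_j=\max\Big\{0,\ \frac1d+\frac{1-\lambda/b_j}{\kappa}\Big\},$$
where $\lambda>0$ is chosen so that $\sum_j\mu_j=1$. The sum is continuous and piecewise linear in $\lambda$, exceeds 1 at $\lambda=0$, and eventually vanishes. Thus $\lambda$ exists and can be found by sorting.

We have $1-\kappa(\mu_j-1/d)\le\lambda/b_j$, with equality whenever $\mu_j>0$. The inequality gives $b_jQ(\mu_j)\le\lambda$. The equalities give
$$\lambda\sum_j\frac{\mu_j}{b_j}=1-\kappa\Big(\sum_j\mu_j^2-\frac1d\Big)\le1\le\bar b\sum_j\frac{\mu_j}{b_j},$$
where both inequalities follow from Cauchy–Schwarz. So $b_jQ(\mu_j)\le\lambda\le\bar b$. □

The next lemma shows that the estimates remain optimistic, whatever the random choices are.

**Lemma 2.** *At all times, $b_i\ge\max\{\eta,\ b_i^*-\eta\}$ for every $i$. The total number of updates is $O(dn^2/\eta^3)$.*

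*Proof.* Suppose that $b_i\le b_i^*$ and that $(i,j,S)$ is a violation. By (1),
$$\langle a,\mathbf 1_O-y_i\rangle=L_j(S,\mathbf 1_O)-L_j(S,y_i)>\eta.$$
Projection onto $P$ does not increase the distance to $\mathbf 1_O\in P$, and $\|a\|^2\le n$. So the update decreases $\|y_i-\mathbf 1_O\|^2$ by at least $2\eta^2/n-\eta^2/n=\eta^2/n$. This squared distance lies in $[0,n]$, so at most $n^2/\eta^2$ such updates occur. Hence $b_i$ is lowered only when $b_i>b_i^*$, and $b_i\ge b_i^*-\eta$ throughout.

Each $b_i$ is a multiple of $\eta$. Once $b_i=\eta$, there is no violation with first index $i$, because $L_j\ge0$. Thus each $b_i$ takes at most $1/\eta$ values, with at most $n^2/\eta^2+1$ updates at each. □

It remains to show that the mixture is good when violations are rare.

**Lemma 3.** *Let $r\ge r_0$. Suppose that, in the current state, the test for each $j$ is a violation with probability at most $\eta$. Then Line 6 returns with probability at least $1/2$.*

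*Proof.* Let $\Phi_j(z)=\mathbb Ef_j(R(z))$. Its partial derivative in coordinate $v$ is $\mathbb Ef_j(v\mid R(z))$, so
$$\mathbb EL_j(R(z),y)=\Phi_j(z)+\langle\nabla\Phi_j(z),y\rangle.$$
In a test for $j$, the mean of $y_i$ given $t$ is the velocity of $x_j$ at time $t$. Therefore
$$\alpha\,\mathbb EL_j(S,y_i)=\int_0^1\frac{\mathrm d}{\mathrm dt}\Big[e^{t-1}\Phi_j(x_j(t))\Big]\mathrm dt=\Phi_j(x)-\frac{f_j(\emptyset)}e\le\Phi_j(x).$$

In the same test, $\alpha\,\mathbb E[\theta_{ij}b_i]$ is exactly the left side of (2). Since $L_j\ge0$ and $\theta_{ij}b_i\le1$, the hypothesis gives $\mathbb EL_j(S,y_i)\ge\mathbb E[\theta_{ij}b_i]-2\eta$. Lemma 1 now yields
$$\Phi_j(x)\ge\rho_db_j-2\eta.$$

By submodularity, $s\mapsto\Phi_j(sx)$ is concave, and it is nonnegative. Hence $M_j=\mathbb Ef_j(X)$ satisfies
$$M_j\ge(1-2\eta)\Phi_j(x)\ge\rho_db_j-4\eta.$$
The function $S\mapsto f_j(X_0\cup S)$ has marginal values at most $\tau$. Fact 1 with $\delta=\eta/\min\{M_j,1\}$ gives
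$$\Pr\big[f_j(X)<\min\{M_j,1\}-\eta\big]\le e^{-\eta^2/(2\tau)}=\frac1{4d},$$
and this is trivial if $M_j=0$. So the $d$ value conditions in Line 6 all hold with probability at least $3/4$.

Finally, we bound $|X|$. Each step of Line 3 raises $\sum_jf_j(X_0)$ by more than $\tau$, and this sum is at most $d$ while $|X_0|\le r$. Since $d/\tau\le\eta r<r$, the loop stops with $|X_0|\le\eta r$. The size of $R((1-2\eta)x)$ has mean at most $(1-2\eta)r$ and variance at most $r$. By Chebyshev's inequality, $\Pr[|X|>r]\le1/(\eta^2r)\le1/4$. □

These lemmas give the guarantee of MIX-RRM.

**Theorem 1.** *The output of MIX-RRM always satisfies $h(\{X\})\ge\rho_dh_1^*-\epsilon$. Its expected running time is polynomial in $n$ for fixed $d$ and $\epsilon$. When $r\ge r_0=\Theta(\epsilon^{-3}d\log 2d)$, it is polynomial in $n$, $d$, and $1/\epsilon$.*

*Proof.* Line 1 is exact and takes $n^{O(r_0)}$ time. A set returned in Line 6 satisfies $f_j(X)\ge\rho_db_j^*-6\eta$ by Lemma 2. Dividing by $o_j\ge\alpha$ gives
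$$f_j(X)/o_j\ge\rho_dh_1^*-6\eta/\alpha\ge\rho_dh_1^*-\epsilon.$$

By Lemma 3, from any state an iteration returns or updates with probability at least $\eta$. By Lemma 2, the expected number of iterations is then $O(dn^2/\eta^4)$. Each uses $O(dn)$ oracle calls and polynomially many arithmetic operations. □

For general $k$, we select from an approximate Pareto set built on a grid of targets, in the manner of Papadimitriou and Yannakakis (2000). This part uses only standard tools.

**Theorem 2.** *Fix $d$ and $\epsilon>0$, and let $\mathcal I$ be a matroid. For every $k$, a randomized polynomial-time algorithm returns, with high probability, at most $k$ feasible sets with $h(\mathcal S)\ge\alpha^2h_k^*-\epsilon$. If $k\ge7^d$, then also $h(\mathcal S)\ge2\alpha/3-\epsilon$.*

*Proof.* Using the greedy algorithm for matroids (Fisher, Nemhauser, and Wolsey 1978), rescale so that $o_j\in[1/2,1]$. Normalize $\|w\|_1=1$, so that $\mathrm{OPT}(w)\ge1/(2d)$.

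Let $\eta=1/\lceil8d/\epsilon\rceil$. Apply Fact 2 to every target in $\{0,\eta,\dots,1\}^d$, and collect the feasible outputs in a family $\mathcal A$ of constant size. With high probability, every $X\in\mathcal I$ has a representative $X'\in\mathcal A$ with $f_j(X')\ge\alpha f_j(X)-2\eta$ for all $j$. Then
$$f_w(X')\ge\alpha f_w(X)-\tfrac\epsilon2\mathrm{OPT}(w)\qquad\text{for all }w.\tag{3}$$

Define $\hat h$ like $h$, but with denominator $A(w)=\max_{X\in\mathcal A}f_w(X)$. It can be evaluated by solving one linear program in $w$ for each member of $\mathcal A$. Return the subfamily $\mathcal S\subseteq\mathcal A$ of size at most $k$ that maximizes $\hat h$.

We have $\hat h\ge h$. Replacing an optimal list by its representatives and using (3) thus shows that $\hat h(\mathcal S)\ge\alpha h_k^*-\epsilon/2$. Inequality (3) also gives $A(w)\ge(\alpha-\epsilon/2)\mathrm{OPT}(w)$, so $h(\mathcal S)\ge\alpha\hat h(\mathcal S)-\epsilon/2$. The first claim follows.

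For the second, consider the norm $\|p\|=\max_w\sum_jw_j|p_j|/A(w)$. The value vectors of $\mathcal A$ lie in its unit ball. A maximal subfamily with pairwise distances greater than $1/3$ has at most $7^d$ members, by comparing volumes. By maximality, it has $\hat h\ge2/3$. □

## Hardness of Approximation

We now prove that Theorems 1 and 2 are tight. The usual gap reduction hides whether a good solution exists. Ours hides which of several blocks contains it, and hence which objectives have unexpectedly large optima.

In this section, $d$ and $k$ are fixed. An *algorithm* is a randomized polynomial-time algorithm that meets its guarantee with failure probability at most $4^{-d}$. Some such requirement is needed, since the hidden block can be guessed with constant probability.

### The Reduction

The first lemma is a variant of the pruning arguments for P-selective and membership comparable sets (Selman 1979; Ogihara 1995).

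**Lemma 4.** *Fix $m$. Suppose that a randomized polynomial-time procedure, given $m$ formulas, either reports that at least one is satisfiable or names one of them. Suppose that reports are always correct, and that when exactly one formula is satisfiable, it is named with probability at most $1/(2m)$. Then NP = RP.*

*Proof.* Run the procedure $N$ times. Report if any run reports, and otherwise name the most frequent answer. That answer has frequency at least $1/m$. By Hoeffding's inequality, a sole satisfiable formula is now named with probability at most $e^{-N/(2m^2)}$.

To decide a formula, keep a list of its restrictions, initially just the formula itself. For each variable in turn, replace every member by its two restrictions. While the list has at least $m$ members, apply the repeated procedure to $m$ of them. Accept on a report, and otherwise delete the named formula. After the last variable, accept if some remaining member is true.

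Acceptance is always correct. The last satisfiable member can be deleted only if it is the sole satisfiable formula in a call. There are $O(m)$ calls per variable, so for polynomial $N$ this happens with probability below $1/3$. □

Let $\mathcal H$ be a family of $m\le2^d$ nonempty subsets of $[d]$, to be chosen below. Index the input formulas as $\varphi_H$, $H\in\mathcal H$. Fix a sufficiently small constant $0<\xi<1/20$ and a rational $\beta\in[\alpha+3\xi,\alpha+4\xi]$.

Apply Fact 3 with $\eta=\xi/(m+1)$ to each formula, using a common budget $r$. This gives disjoint *blocks* of items $V_H$, each with its own coverage function. In Theorem 4 only, we add a block $V_0$ for the formula $\bigvee_H\varphi_H$. The ground set is the union of the blocks, and the budget is $r$. If the formula of block $a$ is satisfiable, $O_a\subseteq V_a$ denotes $r$ items with coverage 1.

For a set $X$, let $u_a=|X\cap V_a|/r$, and let $g_a\le u_a$ be the coverage of $X\cap V_a$ in block $a$. For a set $A$ of blocks, put
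$$u(A)=\sum_{a\in A}u_a,\qquad G_A=1-\prod_{a\in A}(1-g_a).$$
As a function of $X$, $G_A$ is a coverage function on the product of the universes of these blocks. That product has polynomial size because $m$ is constant. Our objectives are nonnegative combinations of such functions. Taking the disjoint union of their universes makes them an instance of multi-objective weighted maximum coverage.

Call block $a$ *quiet* at $X$ if $g_a\le1-e^{-u_a}+\eta$. The block of an unsatisfiable formula is quiet at every $X$. If all blocks in $A$ are quiet, then the union bound and a factor-by-factor comparison give
$$G_A\le\min\{u(A),\ 1-e^{-u(A)}+\xi\}.\tag{4}$$

The next lemma will ensure that the optimal regret is exactly zero.

**Lemma 5.** *If $u\in[0,1]$ and $0\le G\le\min\{u,\ 1-e^{-u}+\xi\}$, then*
$$G+\beta(1-G)(1-u)\le\beta.$$

*Proof.* The claim is that $D(G,\beta)=\beta u(1-G)-(1-\beta)G$ is nonnegative. If $u\le1/3$, then $G\le u$ gives $D\ge u(5\beta/3-1)\ge0$.

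Let $u>1/3$. By convexity of $e^u$,
$$D(1-e^{-u},\alpha)=e^{-u-1}\big[(e-1)u-(e^u-1)\big]\ge0.$$
Since $\partial D/\partial G\in[-1,0]$, we get $D(G,\alpha)\ge-\xi$. Since $\partial D/\partial\beta=u(1-G)+G\ge1/3$, we conclude that $D(G,\beta)\ge-\xi+(\beta-\alpha)/3\ge0$. □

Let $A_j=\{H\in\mathcal H:j\in H\}$, $z_j=u(A_j)$, and $w_H=\mathbf 1_H/|H|$. In both constructions below, $f_j\le1$, and $f_j(O_H)=1$ for $j\in H$. So $\mathrm{OPT}(w_H)=1$ whenever $\varphi_H$ is satisfiable.

Suppose that an algorithm guarantees $h(\mathcal S)\ge\gamma$ under a zero-regret promise. Run it on the constructed instance, replacing an invalid or late output by $\{\emptyset\}$. If some block is not quiet at some $X\in\mathcal S$, report that a formula is satisfiable, which is correct. Otherwise, name the $H$ that minimizes $\max_{X\in\mathcal S}f_{w_H}(X)$. It suffices to verify two properties.

- **(A)** If exactly one $\varphi_H$ is satisfiable, the instance satisfies the promise.
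- **(B)** For any $k$ feasible sets at which all blocks are quiet, some $H$ has $f_{w_H}(X)<\gamma$ for all of these sets $X$.

Indeed, the sole satisfiable formula is then named only when the algorithm fails. This has probability at most $4^{-d}\le1/(2m)$, so Lemma 4 gives NP = RP.

### Instances with a Common Maximizer

**Theorem 3.** *Consider weighted coverage instances in which one feasible set maximizes all $d$ objectives. Unless NP = RP:*

1. *for any $\epsilon>0$, no algorithm finds one solution with $h\ge\rho_d+\epsilon$;*
2. *for any $k\ge2$, no algorithm finds $k$ solutions with $h\ge\alpha^2+3\sqrt{(\ln k)/d}$.*

*Proof.* Define
$$f_j=\beta\,G_{\mathcal H}+(1-\beta)\,G_{A_j}.$$

*Property (A).* Suppose that only $\varphi_H$ is satisfiable. Then $f_j(O_H)=1$ for $j\in H$, and $f_j(O_H)=\beta$ otherwise. Take any feasible $X$, and put $G=G_{\mathcal H\setminus\{H\}}$ and $u=u(\mathcal H\setminus\{H\})$. We have
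$$G_{\mathcal H}=G+(1-G)g_H\le G+(1-G)(1-u).$$
For $j\notin H$, we also have $G_{A_j}\le G$. By (4) and Lemma 5,
$$f_j(X)\le G+\beta(1-G)(1-u)\le\beta.$$
So $O_H$ maximizes every objective.

*Property (B).* If all blocks are quiet at a feasible $X$, then (4) gives
$$f_j(X)\le\alpha\beta+(1-\beta)(1-e^{-z_j})+\xi\le\alpha^2+\frac{1-e^{-z_j}}e+5\xi.\tag{5}$$

For part 1, let $\mathcal H$ consist of the $d$ singletons. Then $\sum_jz_j\le1$, so some $j$ has $z_j\le1/d$ and $f_j(X)\le\rho_d+5\xi$. Take $5\xi<\epsilon$.

For part 2, let $\sigma=\sqrt{(\ln k)/d}$. We may assume $\sigma\le1/3$, since otherwise the stated bound exceeds 1. Put $q=\lceil1/\sigma\rceil\le2/\sigma\le d$ and $\ell=\lfloor d/q\rfloor\ge d\sigma/4$. Fix $\ell$ disjoint groups of $q$ objectives, and let $\mathcal H$ consist of all sets formed by choosing one objective from each group.

Within each group, the $z_j$ sum to at most 1. For a uniformly random $H$, the sum $Z(X)=\sum_{j\in H}z_j$ therefore has $\ell$ independent terms in $[0,1]$, each of mean at most $1/q$. Since $e^z\le1+(e-1)z$ on $[0,1]$,
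$$\mathbb E\sum_{X\in\mathcal S}e^{Z(X)}\le k\,e^{(e-1)\ell/q}.$$
So some $H$ has
$$\frac{Z(X)}{\ell}\le\frac{\ln k}\ell+\frac{e-1}q\le(e+3)\sigma\qquad\text{for all }X\in\mathcal S.$$
By (5) and $1-e^{-z}\le z$, we get $f_{w_H}(X)\le\alpha^2+(1+3/e)\sigma+5\xi$. This is less than $\alpha^2+3\sigma$ for small $\xi$. □

### Instances with a Zero-Regret Pair

In the preceding instances, an algorithm gains the term $(1-e^{-1/d})/e$ by spreading its budget over all blocks. This costs nothing, because every block contributes to the value shared by all objectives. With two benchmark solutions, we can move the shared value into a separate block. Spreading the budget then loses more than it gains.

**Theorem 4.** *Let $2\le k\le K_d$ and $\epsilon>0$. Unless NP = RP, no algorithm finds $k$ solutions with $h\ge\alpha^2+\epsilon$ on all weighted coverage instances with $h_2^*=1$.*

*Proof.* Include the block $V_0$, take $5\xi<\epsilon$, and define
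$$f_j=\beta\,G_{A_j\cup\{0\}}+(1-\beta)\,G_{A_j}=G_{A_j}+\beta(1-G_{A_j})\,g_0.$$

*Property (A).* Suppose that only $\varphi_H$ is satisfiable. Then $O_0$ and $O_H$ both exist, with value vectors $\beta\mathbf 1$ and $\mathbf 1_H$. For a feasible $X$, define $G$ and $u$ as in the previous proof, and put
$$s=G/\beta+(1-G)u_0.$$
Since $u_0+u_H\le1-u$, Lemma 5 gives $s+(1-G)u_H\le1$. In particular, $s\in[0,1]$.

The expression for $f_j$ is nondecreasing in $G_{A_j}$ and $g_0$. For $j\notin H$, we have $G_{A_j}\le G$, so $f_j(X)\le\beta s$. For $j\in H$, we have $G_{A_j}\le G+(1-G)u_H$, so
$$f_j(X)\le\beta s+(1-G)u_H\le\beta s+1-s.$$
Thus the value vector of $X$ is dominated by $s\,\beta\mathbf 1+(1-s)\mathbf 1_H$. For every $w$, one of $O_0$ and $O_H$ is therefore optimal, and $h_2^*=1$.

*Property (B).* Suppose that all blocks are quiet at a feasible $X$, and put $\nu=u(\mathcal H)$. Then $z_j\le\nu$ and $u_0\le1-\nu$. Combining (4) with the tangent bound $1-e^{-t}\le\alpha+(t-1)/e$ gives
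$$\begin{aligned}
f_j(X)&\le\beta\Big(\alpha+\frac{z_j-\nu}{e}+\xi\Big)+(1-\beta)z_j\\
&\le\alpha^2+5\xi+\frac{(1+\alpha)z_j-\alpha\nu}{e}.
\end{aligned}$$

Say that $X$ *favors* $H$ if the average of $z_j$ over $j\in H$ exceeds $3\nu/8$. Since $3/8<\alpha/(1+\alpha)$, a set that does not favor $H$ has $f_{w_H}(X)\le\alpha^2+5\xi$. It remains to choose $\mathcal H$ so that $k$ sets cannot favor all of its members. A set with $\nu=0$ favors none, so assume $\nu>0$.

If $2k<d$, let $\mathcal H$ consist of the $d$ singletons. Then $\sum_jz_j=\nu$, so each set favors at most two of them.

Otherwise, $k\le e^{\ell/5}$ with $\ell=\lfloor d/8\rfloor$. Fix $\ell$ disjoint groups of eight objectives, and let $\mathcal H$ consist of all choices of one objective per group. For a uniformly random $H$, the $\ell$ numbers $z_j/\nu$, $j\in H$, are independent, lie in $[0,1]$, and have mean $1/8$. Using $4^z\le1+3z$ on $[0,1]$ and Markov's inequality,
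$$\Pr[X\text{ favors }H]\le\Big(\frac{11}8\cdot4^{-3/8}\Big)^{\ell}<e^{-\ell/5}\le\frac1k,$$
because $\frac38\ln4-\ln\frac{11}8>0.201$. By the union bound, some $H$ is favored by none of the $k$ sets. □

By Markov's inequality, stopping MIX-RRM after $1/\epsilon$ times its expected-time bound gives an algorithm of the kind required by Definition 2. Theorems 1–4 therefore give our main result.

**Corollary 1.** *Unless NP = RP, $\gamma(d,1)=\rho_d$ for every $d\ge1$, and $\gamma(d,k)=(1-1/e)^2$ whenever $2\le k\le K_d$. For $k\ge7^d$, $\gamma(d,k)\ge\frac23(1-1/e)$.*

## Conclusion

We asked whether the squared factor in instance-wise guarantees for RRM is necessary. For monotone objectives under a cardinality constraint, it is necessary for lists ranging from two solutions to exponentially many. For a single solution, it can be improved by exactly $(1-e^{-1/d})/e$. Both limits persist when zero regret is attainable.

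The exact value of $\gamma(d,k)$ for $k\ge2$ beyond $K_d$ remains open, including the case $d=k=2$. So does the best factor for $k=1$ over general matroids, which our results place between $\alpha^2$ and $\rho_d$.
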